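# A rate dichotomy for the damped algorithm on polyhedral proximal split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how fast the damped algorithm of Zhang and Chen can approach the minimum-norm solution when its shrinkage parameters $\alpha_n$ are chosen freely. We consider piecewise linear-quadratic data in finite dimensions, step sizes in the usual stable range, and damping bounded away from zero. If the minimum-norm solution is nondegenerate, a small constant shrinkage followed by a geometric decrease gives an error exponentially small in the number of steps. Under the usual conditions $\alpha_n\to0$ and $\sum\alpha_n=\infty$, a problem-independent sequence attains any prescribed rate $e^{-o(n)}$ on all such problems, along a set of indices of density one. Without nondegeneracy, the rate $O(1/n)$ is attainable. Every degenerate polyhedron not containing the origin is the solution set of a problem on which, with a constant step size, no shrinkage or damping improves that order. The upper bounds extend to affine split equilibrium problems on polyhedra and to Halpern's iteration for averaged piecewise affine mappings.

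**Keywords:** Proximal split feasibility problem; damped algorithm; minimum-norm; strict complementarity; rate of convergence.

**MSC:** 47H10, 47J25, 65K05, 90C25.

## 1 Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let $f$ and $g$ be proper lower semicontinuous convex functions on $\mathcal H_1$ and $\mathcal H_2$. The proximal split feasibility problem asks for a point $x$ with

$$x\in\arg\min f\quad\text{and}\quad Ax\in\arg\min g.\tag{1.1}$$

We assume that its solution set $\Gamma$ is nonempty and write $x^*=\mathrm{proj}_\Gamma0$. For indicator functions $f=\delta_C$ and $g=\delta_Q$, this is the split feasibility problem.

For that problem, Wang and Xu [2] inserted a shrinkage factor $1-\alpha_n$ into Byrne's CQ algorithm [1] to select $x^*$. Dang and Gao [3] added a damping parameter $\beta_n$. López *et al.* [4] proposed step sizes that avoid $\|A\|$, and Moudafi and Thakur [5] adapted them to (1.1). Zhang and Chen [6] combined these devices in the iteration

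$$x_{n+1}=(1-\beta_n)x_n+\beta_n\mathrm{prox}_{\mu_n\lambda f}\big((1-\alpha_n)(x_n-\mu_nA^*(I-\mathrm{prox}_{\lambda g})Ax_n)\big).\tag{1.2}$$

Their convergence theorem assumes

$$\lim_{n\to\infty}\alpha_n=0,\qquad\sum_n\alpha_n=\infty.\tag{1.3}$$

Their experiment, however, uses the constant $\alpha_n=11/50$, and the tabulated errors decrease geometrically. In that experiment $x^*=0$, so shrinking introduces no bias. This suggests a question: *can a choice of $\{\alpha_n\}$ make (1.2) geometrically accurate when $x^*\ne0$?*

Iteration (1.2) belongs to the family of Halpern's method [7], whose known general rates are algebraic. Sabach and Shtern [8] and Lieder [9] bounded the fixed point residual by $O(1/n)$. Barros *et al.* [10] obtained algebraic rates for the distance to the nearest solution under Hölder error bounds.

Linear rates have been obtained by changing the method. Restarting [11] moves the anchor, so the limit need not be $x^*$. Dykstra's algorithm is linearly convergent on polyhedra [12], but it uses projections and stores dual corrections. The linear rate for penalty methods in [13] assumes weak sharp minima, which a smooth squared residual does not generally have.

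In this paper we keep (1.2) and answer the question for polyhedral data. The answer depends on strict complementarity at $x^*$. Near a nondegenerate solution, the error has two orthogonal parts. The part along the active face is multiplied by exactly $1-\alpha_n\beta_n$ at each step. The other part remains $O(\alpha_n)$ even if $\alpha_n$ decreases geometrically, with ratio close to one. The two parts can therefore be removed in succession.

Several ingredients have precedents. Geometrically decreasing steps for sharp problems are classical [14]. The splitting into tangential and normal directions underlies partial smoothness [15] and the nearly linearly convergent nonsmooth method of Davis and Jiang [16]. A constant phase followed by a decay is also a familiar learning-rate schedule [17]. To our knowledge, the resulting rates for a fixed anchor, and their converse, are new.

## 2 Preliminaries

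From now on, $\mathcal H_1$ and $\mathcal H_2$ are finite-dimensional. If $T$ is firmly nonexpansive, then so is $I-T$, and for $q\in Fix(T)$,

$$\|Tx-q\|^2\le\|x-q\|^2-\|x-Tx\|^2,\qquad\langle x-Tx,x-q\rangle\ge\|x-Tx\|^2.\tag{2.1}$$

Proximal mappings are firmly nonexpansive. Their optimality condition gives

$$w=\mathrm{prox}_{tf}z\quad\Longrightarrow\quad w=\mathrm{prox}_{\tau tf}\big(w+\tau(z-w)\big)\qquad(t,\tau>0).\tag{2.2}$$

**Definition 2.1.** A mapping is *piecewise affine* if finitely many polyhedra cover the space and it is affine on each. Problem (1.1) is *polyhedral* if $f$ and $g$ are piecewise linear-quadratic. This means that each domain is a finite union of polyhedra on which the function is a polynomial of degree at most two.

Examples include indicators of polyhedra, the $\ell_1$ norm, convex quadratics and the Huber function. The proximal mappings of such convex functions are piecewise affine [18, Proposition 12.30].

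We use two standard forms of Hoffman's bound.

**Lemma 2.1.** [19] *Let $\Omega$ and $\Omega'$ be polyhedra and let $H$ be affine.*

1. *If $Z=\Omega\cap H^{-1}(0)\neq\emptyset$, there is $M$ such that $\mathrm{dist}(x,Z)\le M\|Hx\|$ on $\Omega$.*
2. *If $\Omega\cap\Omega'\ne\emptyset$, there is $M$ such that $\mathrm{dist}(x,\Omega\cap\Omega')\le M\,\mathrm{dist}(x,\Omega')$ on $\Omega$.*

**Lemma 2.2.** *Let $H$ be piecewise affine with a nonempty convex zero set $\Gamma$. Then $\Gamma$ is a polyhedron. On every bounded set, $\mathrm{dist}(x,\Gamma)\le\kappa\|Hx\|$ for some $\kappa$.*

*Proof.* The set $\Gamma$ is a convex finite union of polyhedra, hence a polyhedron. On a piece that meets $\Gamma$, apply Lemma 2.1(1). On a compact part of any other piece, $\|Hx\|$ has a positive minimum. □

For a polyhedron $\Gamma$, let $D$ be its tangent cone at $x^*$, and put

$$K=D\cap\{x^*\}^\perp,\qquad P=\mathrm{proj}_{\mathrm{span}K}.$$

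Then $\Gamma\subset x^*+D$, and these two sets coincide near $x^*$. Also $Px^*=0$, and $\langle x^*,\cdot\rangle\ge0$ on $D$.

**Definition 2.2.** The polyhedron $\Gamma$ is *nondegenerate* if $K$ is a linear subspace.

The polar of $K$ is the tangent cone of the normal cone $N_\Gamma(x^*)$ at $-x^*$. So nondegeneracy is the usual strict complementarity condition $-x^*\in\mathrm{ri}\,N_\Gamma(x^*)$; see [20].

By Lemma 2.1(1), there is $c>0$ with

$$\langle x^*,e\rangle\ge c\,\mathrm{dist}(e,K)\qquad(e\in D).\tag{2.3}$$

Applying this to $\mathrm{proj}_\Gamma x-x^*$ gives, for every $x$,

$$\langle x^*,x-x^*\rangle\ge c\,\mathrm{dist}(x-x^*,K)-(c+\|x^*\|)\,\mathrm{dist}(x,\Gamma).\tag{2.4}$$

**Lemma 2.3.** *Let $G:\mathcal H_1\to\mathcal H_1$ be monotone, piecewise affine and zero on $\Gamma$. There are $\delta,M>0$ such that, whenever $\|x-x^*\|\le2\delta$:*

1. *$\langle Gx,k\rangle\le0$ for every $k\in K$. In particular, $PGx=0$ if $\Gamma$ is nondegenerate.*
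2. *$\langle PGx,x-x^*\rangle\ge-M\,\mathrm{dist}(x-x^*,K)\,\|PGx\|$.*

*Proof.* For small $e$ we have $G(x^*+e)=G'(e)$, where $G'$ is linear on each of finitely many polyhedral cones covering $\mathcal H_1$. By scaling, $G'$ is monotone everywhere and vanishes on $D$.

For $k\in K$ and $t>0$, monotonicity gives $\langle G'(e),e-tk\rangle\ge0$. Letting $t\to\infty$ proves (1).

For (2), let $\Omega$ be one of the cones, with $e\in\Omega$. Lemma 2.1(2) provides $k\in\Omega\cap K$ with $\|e-k\|\le M\,\mathrm{dist}(e,K)$. For $t>0$ we have $G'(e+tk)=G'(e)$, so $\langle G'(e),e+tk\rangle\ge0$. Hence $\langle G'(e),k\rangle\ge0$, and

$$\langle PG'(e),e\rangle\ge\langle PG'(e),e-k\rangle\ge-M\,\mathrm{dist}(e,K)\|PG'(e)\|.\qquad\square$$

## 3 Main result

Assume that (1.1) is polyhedral, and write $T=\mathrm{prox}_{\lambda g}$.

**Algorithm 3.1.** *Given $x_1\in\mathcal H_1$ and $\{\alpha_n\}\subset[0,1]$, compute*

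$$\begin{aligned}y_n&=x_n-\mu_nA^*(I-T)Ax_n,&z_n&=(1-\alpha_n)y_n,\\w_n&=\mathrm{prox}_{\mu_n\lambda f}z_n,&x_{n+1}&=(1-\beta_n)x_n+\beta_nw_n.\end{aligned}\tag{3.1}$$

*The parameters $\beta_n,\mu_n$ may depend on the iterates. For some fixed $\epsilon\in(0,1)$, they satisfy*

- *(A1) $\epsilon\le\beta_n\le1$;*
- *(A2) $\mu_n\ge\epsilon$ and $\mu_n\|A^*(I-T)Ax_n\|^2\le(2-\epsilon)\|(I-T)Ax_n\|^2$.*

This is (1.2). Unlike [6], we do not stop on reaching $\Gamma$, since the point reached need not be $x^*$.

Condition (A2) covers constant steps in $(0,2/\|A\|^2)$. It also covers the self-adaptive steps of [5, 6]. These satisfy $\mu_n=\rho_n(h+l)/\theta^2$, where

$$h=\tfrac12\|(I-T)Ax_n\|^2,\quad l=\tfrac12\|x_n-\mathrm{prox}_{\mu_n\lambda f}x_n\|^2,\quad\theta^2=\|A^*(I-T)Ax_n\|^2+2l.$$

Their assumption $\epsilon'\le\rho_n\le4h/(h+l)-\epsilon'$ gives $\mu_n\theta^2\le(4-\epsilon')h$ and $\mu_n\ge\epsilon'/(2\max\{1,\|A\|^2\})$. When $\theta=0$, any $\mu_n\ge\epsilon$ may be used.

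Put

$$S=\mathrm{prox}_{\epsilon\lambda f},\qquad G_1=I-S,\qquad G_2=A^*(I-T)A.$$

Lemma 2.2 applies to $Hx=(G_1x,(I-T)Ax)$. Fix $\delta$ so that Lemma 2.3 holds for $G_1$ and $G_2$, and so that $x^*+k\in\Gamma$ for all $k\in K$ with $\|k\|\le\delta$. Write

$$e_n=x_n-x^*,\qquad d_n=\mathrm{dist}(e_n,K),\qquad\sigma_n=\alpha_n\beta_n.$$

Call an index $n$ *local* if $\|e_n\|\le\delta$, $\alpha_n\le1/2$ and $\alpha_n\|x^*\|\le\delta$.

Set $\tau_n=\epsilon/\mu_n\in(0,1]$ and $z_n'=w_n+\tau_n(z_n-w_n)$. By (2.2),

$$G_1z_n'=\tau_n(z_n-w_n).\tag{3.2}$$

Projecting (3.1) gives

$$Pe_{n+1}=(1-\sigma_n)Pe_n-p_n-p_n',\tag{3.3}$$

where $p_n=\beta_n(1-\alpha_n)P(x_n-y_n)$ and $p_n'=\beta_nP(z_n-w_n)$. These vectors are nonnegative multiples of $PG_2x_n$ and $PG_1z_n'$, respectively.

**Lemma 3.1.** *Let $R\ge\max\{\|e_1\|,\|x^*\|\}$. Then $\|e_n\|\le R$ for all $n$. There are $M_0,M_1,b>0$, depending only on the problem, $\epsilon$ and $R$, such that*

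$$\|e_{n+1}\|^2\le(1-\sigma_n)\|e_n\|^2+M_0\alpha_n\sigma_n\qquad\text{if }\alpha_n\le\tfrac12.\tag{3.4}$$

*For every local $n$, we have $\|z_n'-x^*\|\le2\delta$ and*

$$d_{n+1}\le\max\{d_n-b\alpha_n,\ M_1\alpha_n\}.\tag{3.5}$$

*Proof.* We omit the index $n$. The letter $M$ denotes constants with the stated dependence. Put

$$r=\|(I-T)Ax\|,\qquad\xi=\sqrt{\epsilon\mu}\,r,\qquad\eta=\|z-w\|.$$

For $q\in\Gamma$, (2.1) gives $\langle G_2x,x-q\rangle\ge r^2$. Together with (A2) and (2.1), this yields

$$\|y-q\|^2\le\|x-q\|^2-\xi^2,\qquad\|w-q\|^2\le\|z-q\|^2-\eta^2,\qquad r+\|y-x\|\le M\xi.\tag{3.6}$$

Thus $z$, $w$ and $z'$ lie within $(1-\alpha)\|e\|+\alpha\|x^*\|$ of $x^*$. This proves the assertion about $z'$. It also gives $\|e_{n+1}\|\le(1-\sigma)\|e\|+\sigma\|x^*\|$, and hence the bound $R$.

Since $G_1$ is nonexpansive, (3.2) gives

$$\|G_1x\|\le\|G_1z'\|+\|z'-z\|+\|z-x\|\le\eta+\|y-x\|+2R\alpha.$$

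Lemma 2.2 therefore yields $\mathrm{dist}(x,\Gamma)\le M(\xi+\eta+\alpha)$. By (2.4) and (3.6),

$$\langle x^*,y-x^*\rangle\ge cd-M(\xi+\eta+\alpha).$$

Let $\alpha\le1/2$, and take $k\in K$ with $x^*+k\in\Gamma$. Then $x^*+(1-\alpha)k\in\Gamma$ and $k\perp x^*$, so

$$\begin{aligned}
\|w-x^*-(1-\alpha)k\|^2
&\le\|(1-\alpha)(y-x^*-k)-\alpha x^*\|^2-\eta^2\\
&\le(1-\alpha)^2(\|e-k\|^2-\xi^2)-2\alpha(1-\alpha)\langle x^*,y-x^*\rangle+\alpha^2R^2-\eta^2\\
&\le(1-\alpha)\|e-k\|^2-c\alpha d-\tfrac14\xi^2-\eta^2+M\alpha(\xi+\eta+\alpha)\\
&\le(1-\alpha)\|e-k\|^2-c\alpha d+M_0\alpha^2.
\end{aligned}$$

The last step completes the squares in $\xi$ and $\eta$. Now

$$e_{n+1}-(1-\sigma)k=(1-\beta)(e-k)+\beta\big(w-x^*-(1-\alpha)k\big),$$

so convexity gives

$$\|e_{n+1}-(1-\sigma)k\|^2\le(1-\sigma)\|e-k\|^2-c\sigma d+M_0\alpha\sigma.$$

The choice $k=0$ proves (3.4).

At a local index we may take $k=\mathrm{proj}_Ke$, obtaining

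$$d_{n+1}^2\le d^2-c\sigma d+M_0\alpha\sigma.$$

If $d>2M_0\alpha/c$, then $d_{n+1}^2\le d^2-c\sigma d/2$, and hence $d_{n+1}\le d-c\sigma/4$. Otherwise $d_{n+1}^2\le(4M_0^2/c^2+M_0)\alpha^2$. This proves (3.5) with $b=c\epsilon/4$. □

With $M_2=M_1+b$, inequality (3.5) has the following consequence at local indices:

$$d_n\le M_2\alpha_n\ \text{ and }\ \alpha_{n+1}\ge\Big(1-\frac b{M_2}\Big)\alpha_n\quad\Longrightarrow\quad d_{n+1}\le M_2\alpha_{n+1}.\tag{3.7}$$

We first consider the two-phase choice

$$\alpha_n=\begin{cases}a,&n\le m,\\a(1-a)^{n-m},&n>m.\end{cases}\tag{3.8}$$

**Theorem 3.1.** *Let the problem be polyhedral with $\Gamma$ nondegenerate, and let $R\ge\max\{\|e_1\|,\|x^*\|\}$. There are $a_0,M>0$, depending only on the problem, $\epsilon$ and $R$, such that Algorithm 3.1 with (3.8) satisfies*

$$\|x_n-x^*\|\le Me^{-\epsilon am}\qquad(0<a\le a_0,\ m\ge1,\ n\ge2m).$$

*Proof.* Choose $a_0\le\min\{1/2,b/M_2\}$ with $M_0a_0\le\delta^2/2$ and $a_0\|x^*\|\le\delta$. Choose $L\ge\delta/b$ with $R^2e^{-\epsilon L}\le\delta^2/2$, and put $\ell=\lceil L/a\rceil$.

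If $m\le2\ell$, then $am\le2L+1$, and the assertion follows from $\|e_n\|\le R$. Assume $m>2\ell$. By (3.4),

$$\|e_n\|^2\le R^2\prod_{i<n}(1-\sigma_i)+M_0a.$$

Hence every index $n>\ell$ is local.

At these indices, Lemma 2.3(1) gives $p_n=p_n'=0$. Thus (3.3) yields

$$\|Pe_n\|\le\delta(1-\epsilon a)^{m-\ell}\le\delta e^{L+1}e^{-\epsilon am}\qquad(n>m).$$

Iterating (3.5) from $\ell+1$ to $m-1$ gives

$$d_m\le\max\{\delta-\ell ba,M_1a\}=M_1a.$$

By (3.7), $d_n\le M_2\alpha_n$ for all $n\ge m$. In particular, $d_n\le M_2e^{-am}$ for $n\ge2m$. Since $K$ is a subspace, $\|e_n\|^2=\|Pe_n\|^2+d_n^2$, and the result follows. □

The next theorem requires no knowledge of $a_0$ and respects (1.3).

**Theorem 3.2.** *Let $\gamma_n>0$ and $\gamma_n\to0$. There are a sequence $\{\alpha_n\}\subset(0,1/2]$ satisfying (1.3) and a set $\mathcal N\subset\mathbb N$ of natural density one, both depending only on $\{\gamma_n\}$, with the following property. For every polyhedral problem with nondegenerate $\Gamma$, every sequence generated by Algorithm 3.1 with these $\alpha_n$ satisfies*

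$$\|x_n-x^*\|\le e^{-\gamma_nn}\qquad\text{for all sufficiently large }n\in\mathcal N.$$

*Proof.* For $j\ge1$ put

$$a_j=\min\Big\{\frac12,\ \max\Big\{\frac1j,\ \sup_{n\ge2^j}\gamma_n^{1/3}\Big\}\Big\},\qquad m_j=\lceil a_j2^j\rceil.$$

Set $\alpha_1=1/2$. On the block $2^j\le n<2^{j+1}$, use (3.8) with $(a,m)=(a_j,m_j)$, counting indices from the start of the block. Then $a_j\to0$ and $\sum_n\alpha_n\ge\sum_ja_j^22^j=\infty$, so (1.3) holds.

Let $\mathcal N$ consist of the integers in the intervals $[2^j+2m_j,2^{j+1})$. It has density one because $m_j/2^j\to0$.

Lemma 3.1 supplies the same $R$ at the start of every block. The proof of Theorem 3.1 for an index $n$ uses no later steps, so it applies within every block with $a_j\le a_0$. For $n\in\mathcal N$ in such a block,

$$\|e_n\|\le Me^{-\epsilon a_jm_j}\le Me^{-\epsilon a_j^2n/2}.$$

For large $j$ we have $\gamma_n\le a_j^3\le\epsilon a_j^2/4$. We also have $M\le e^{\epsilon a_j^2n/4}$, since $a_j^2n\ge2^j/j^2$. These inequalities prove the assertion. □

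If (1.3) is dropped, a linear rate is available without knowing $a_0$.

**Corollary 3.1.** *Let the problem be polyhedral with $\Gamma$ nondegenerate. Given $N\ge4$, make one run from $x_1$ for each integer $1\le j\le\sqrt N/2$. In run $j$, use (3.8) with $a=2^{-j}$ and $m=\lfloor N/(4j^2)\rfloor$, and stop at $x_{2m}$. Assume that (A1) and (A2) hold with the same $\epsilon$ throughout. Let $\hat x_N$ be an end point minimizing*

$$\Phi_N(x)=\|x\|^2+N\big(\|x-\mathrm{prox}_{\lambda f}x\|+\|(I-T)Ax\|\big).$$

*The runs take at most $N$ steps in total, and $\|\hat x_N-x^*\|=O(q^N)$ for some $q<1$.*

*Proof.* The number of steps is at most $\sum_jN/(2j^2)<N$. All end points lie within $R$ of $x^*$. For large $N$, Lemma 2.2 gives, on this ball,

$$\|x-x^*\|^2\le\|x\|^2-\|x^*\|^2+2\|x^*\|\mathrm{dist}(x,\Gamma)\le\Phi_N(x)-\|x^*\|^2\le MN\|x-x^*\|.$$

Fix $j_0$ with $2^{-j_0}\le a_0$, and let $x'$ be the end point of run $j_0$. Then $\|\hat x_N-x^*\|^2\le MN\|x'-x^*\|$. By Theorem 3.1, the right side is exponentially small in $N$. □

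We now remove the nondegeneracy assumption. Inequality (3.4) alone would give only $O(n^{-1/2})$.

**Theorem 3.3.** *For every polyhedral problem, Algorithm 3.1 with $\alpha_n=\min\{1/2,\gamma/n\}$ and $\gamma\inf_n\beta_n\ge2$ satisfies $\|x_n-x^*\|=O(1/n)$.*

*Proof.* By (3.4), $e_n\to0$, so all large indices are local. At a local index with $d_n>M_2\alpha_n$, (3.5) gives $d_{n+1}\le d_n-b\alpha_n$. This cannot happen at every large index, because $\sum\alpha_n=\infty$. Since $\alpha_{n+1}/\alpha_n\to1$, (3.7) shows that

$$d_n\le M_2\alpha_n\qquad\text{for all large }n.\tag{3.9}$$

It remains to bound $Pe_n$. Let $k=\mathrm{proj}_Ke_n$. Apply the first inequality of (3.6) with $q=x^*+k$ and the second with $q=x^*+(1-\alpha_n)k$. This gives $\xi\le d_n$ and $\eta\le d_n+\alpha_n\|x^*\|$. Consequently $y_n,z_n,w_n,z_n'$ all lie within $O(\alpha_n)$ of $x_n$.

Lemma 2.3(2), applied at $x_n$ and $z_n'$, now gives a constant $M$ such that, for large $n$,

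$$\|p_n\|+\|p_n'\|\le M\alpha_n,\qquad\langle p,Pe_n\rangle\ge-M\alpha_n\|p\|\quad(p=p_n,p_n').$$

Choose $k_0$ such that $K$ contains the closed unit ball of $\mathrm{span}K$ centered at $k_0$. Lemma 2.3(1) gives $\langle p,k_0\rangle\le-\|p\|$ for $p=p_n,p_n'$. Therefore $u_n=Pe_n-2M\alpha_nk_0$ satisfies

$$\langle u_n,p_n+p_n'\rangle\ge M\alpha_n(\|p_n\|+\|p_n'\|)\ge\|p_n+p_n'\|^2.$$

As $1-\sigma_n\ge1/2$, it follows that

$$\|(1-\sigma_n)u_n-p_n-p_n'\|\le(1-\sigma_n)\|u_n\|.$$

Using (3.3), we obtain for large $n$

$$\|u_{n+1}\|\le(1-\sigma_n)\|u_n\|+2M\|k_0\|\,|(1-\sigma_n)\alpha_n-\alpha_{n+1}|\le\Big(1-\frac2n\Big)\|u_n\|+\frac{M'}{n^2}.$$

Induction gives $\|u_n\|\le M''/n$ for a suitable $M''\ge M'$. Finally, $\|e_n\|\le\|Pe_n\|+d_n=O(1/n)$ by (3.9). □

The following converse shows that nondegeneracy is exactly the property of $\Gamma$ that separates the two rates.

**Theorem 3.4.** *Let $\Gamma\subset\mathcal H_1$ be a nonempty degenerate polyhedron with $0\notin\Gamma$. There are a polyhedral split feasibility problem with solution set $\Gamma$ and a constant $c_1>0$ with the following property. Iteration (3.1) with $x_1=0$ and $\mu_n=\|A\|^{-2}$ satisfies*

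$$\|x_n-x^*\|\ge\frac{c_1}{n}\qquad(n\ge1)$$

*for all sequences $\{\alpha_n\},\{\beta_n\}\subset[0,1]$.*

*Proof.* Let $V=K\cap(-K)$. The cone $K\cap V^\perp$ is nonzero, pointed and generated by finitely many unit vectors. Let $k$ be the point of least norm in their convex hull. Then $0\ne k\in K$ and $\langle k,\cdot\rangle\ge0$ on $K$.

Rescale $k$ so that $\|k\|\le c$ and $x^*+k\in\Gamma$. By (2.3),

$$\langle x^*+k,e\rangle\ge(c-\|k\|)\,\mathrm{dist}(e,K)\ge0\qquad(e\in D).$$

Hence $\langle x^*+k,x\rangle\ge\|x^*\|^2$ on $\Gamma$. Define

$$f=0,\qquad Ax=(x,\langle x^*+k,x\rangle),\qquad Q=\Gamma\times[\|x^*\|^2,\infty),\qquad g=\delta_Q.$$

The solution set is $\Gamma$, and $\|A\|^2=1+\|x^*\|^2+\|k\|^2$.

Consider the triangle of points $x=sx^*+vk$ with $0\le v\le s\le1$. On it, $\mathrm{proj}_\Gamma x=x^*+vk$, and

$$-G_2x=(1-s+q)x^*+qk,\qquad q=\big((1-s)\|x^*\|^2-v\|k\|^2\big)_+.$$

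Since $\|A\|^{-2}(1-s+q)\le1-s$, the step $x_n\mapsto y_n$ preserves the triangle. Shrinkage and damping also preserve it. Thus

$$s_{n+1}=(1-\sigma_n)s_n+\nu_n(1-s_n+q_n),\qquad v_{n+1}=(1-\sigma_n)v_n+\nu_nq_n,$$

where $\nu_n=\beta_n(1-\alpha_n)\mu_n\le1-\sigma_n$.

Put $B=1+(1+\|k\|^2)/\|x^*\|^2$, so that $1-s+q\le B(q+v)$. If $s_n\le Bnv_n$, then

$$s_{n+1}\le B(n+1)(1-\sigma_n)v_n+B\nu_nq_n\le B(n+1)v_{n+1}.$$

The inequality $s_n\le Bnv_n$ holds at $n=1$, hence always. Therefore

$$1\le(1-s_n)+Bnv_n\le\Big(\frac1{\|x^*\|}+\frac{Bn}{\|k\|}\Big)\|x_n-x^*\|.\qquad\square$$

**Remark 3.1.** We compare these results with earlier work.

- The theorem in [6] gives no rate. Theorem 3.2 keeps its iteration and its conditions on $\{\alpha_n\}$. On nondegenerate polyhedral problems it gives, for example, the error $e^{-n/\log(n+1)}$ on a set of density one.
- For polyhedral data, Theorems 3.1–3.3 go beyond the algebraic estimates that an error bound alone provides, such as those in [10].
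- Dykstra's linear rate [12] needs no nondegeneracy. Our iteration uses no dual variables, and Section 4 applies it to mappings that are not projections.
- The constants depend on the problem. We claim no uniformity over all polyhedra.

## 4 Generalization

The same analysis covers the equilibrium form of the algorithm in [6].

**Theorem 4.1.** *Let $S$ and $T$ be firmly nonexpansive piecewise affine mappings on the finite-dimensional spaces $\mathcal H_1$ and $\mathcal H_2$. Suppose that $\Gamma=Fix(S)\cap A^{-1}Fix(T)\ne\emptyset$. Under (A1) and (A2), Theorems 3.1–3.3 hold, with their respective assumptions on $\Gamma$ and $\{\alpha_n\}$, for*

$$x_{n+1}=(1-\beta_n)x_n+\beta_nS\big((1-\alpha_n)(x_n-\mu_nA^*(I-T)Ax_n)\big).$$

*Proof.* The proofs use only firm nonexpansiveness, piecewise affinity and (3.2). The last identity now holds with $\tau_n=1$ and $z_n'=z_n$. □

For an application, let $C$ be a nonempty polyhedron and $F(x,y)=\langle Bx+q,y-x\rangle$ on $C\times C$, where $B$ is linear and monotone. The equilibrium resolvent is

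$$T_r^F=(I+r(B+q+N_C))^{-1}.$$

It is firmly nonexpansive and its graph is a finite union of polyhedra, so it is piecewise affine. Theorem 4.1 therefore applies to split equilibrium problems with two such bifunctions.

**Corollary 4.1.** *Let $U:\mathbb R^d\to\mathbb R^d$ be averaged and piecewise affine, with $Fix(U)\ne\emptyset$. Take $\{\gamma_n\}$, $\{\alpha_n\}$ and $\mathcal N$ as in Theorem 3.2. For every anchor $u$ outside a finite union of hyperplanes, Halpern's iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Ux_n$ satisfies*

$$\|x_n-\mathrm{proj}_{Fix(U)}u\|\le e^{-\gamma_nn}\qquad\text{for all sufficiently large }n\in\mathcal N.$$

*Proof.* Write $U=I-\mu(I-T)$, with $T$ firmly nonexpansive and $0<\mu<2$. Translate $u$ to the origin and apply Theorem 4.1 with $A=S=I$ and $\beta_n=1$.

Nondegeneracy can fail only if $u\in E+\mathrm{rbd}\,N_E$ for some face $E$ of $Fix(U)$. Here $N_E$ is the normal cone along $\mathrm{ri}\,E$, and $\mathrm{rbd}$ denotes the relative boundary. Since $\dim E+\dim N_E=d$, these sets lie in finitely many hyperplanes. □

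This includes products of projections onto intersecting polyhedra. It also includes Douglas–Rachford operators of convex piecewise linear-quadratic functions, whenever they have a fixed point.

## 5 Examples

The first example illustrates the gain in closed form. Together, the three examples show that the restrictions in Theorem 3.2 are needed. In each, $\mathcal H_1=\mathbb R^2$, $f=0$, $\lambda=1$ and $x^*=(1,0)$. We write $x_n=(s_n,v_n)$ and $\nu_n=\beta_n(1-\alpha_n)\mu_n$, setting $\nu_n=0$ when $G_2x_n=0$.

**Example 5.1.** Let $A(s,v)=s$, $g=\delta_{\{1\}}$ and $x_1=(0,1)$. This problem is nondegenerate. With $\beta_n=\mu_n=1$,

$$x_{N+1}-x^*=\Big(-\alpha_N,\ \prod_{n\le N}(1-\alpha_n)\Big).$$

After $100$ steps, the choice $\alpha_n=1/(n+1)$ gives the error $\sqrt2/101\approx1.4\times10^{-2}$. The choice (3.8) with $a=1/2$ and $m=50$ gives an error below $10^{-15}$.

Now take any parameters satisfying (A1), (A2) and (1.3), with $\alpha_n<1$. Then

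$$v_n\ge\prod_{i<n}(1-\alpha_i)=e^{-o(n)}.$$

So $\gamma_n$ cannot be replaced by a positive constant in Theorem 3.2.

Moreover, (3.1) and (3.6) give $\|e_{n+1}\|+\|e_n\|\ge\sigma_n$, so $\sum\|e_n\|=\infty$. Under (1.3), therefore, no summable rate can hold at every index.

**Example 5.2.** Self-adaptive steps satisfying (A2) cannot overcome degeneracy. Let $A(s,v)=(s,s+v)$, $g=\delta_{[1,\infty)^2}$ and $x_1=0$. Here $K=\{0\}\times[0,\infty)$.

With $p=(1-s)_+$ and $q=(1-s-v)_+$, we have $-G_2x=(p+q,q)$. Since $\|G_2x\|^2\ge p^2+q^2$, condition (A2) gives $\nu_n\le2(1-\sigma_n)$. Also $v_n\ge0$, so $p\le q+v$ along the iteration. The induction in Theorem 3.4 now gives $s_n\le2nv_n$. Hence

$$\|x_n-x^*\|\ge\frac1{2n+1}$$

for all $\alpha_n,\beta_n\in[0,1]$ and all steps satisfying (A2).

**Example 5.3.** It is not enough for the solution set alone to be polyhedral. Let $A=I$, $x_1=0$ and

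$$g(s,v)=\frac{(s-1)^2}{2(1+v)}\qquad(v>-1).$$

Set $g(1,-1)=0$ and $g=+\infty$ elsewhere. This function is closed and convex, and $\Gamma=\{1\}\times[-1,\infty)$ is nondegenerate.

For $v\ge0$, the optimality condition gives $Tx=x+(\xi,\xi^2/2)$, where $\xi$ solves $1-s=\xi(2+v+\xi^2/2)$. Condition (A2) gives $\nu_n\le2$. Unrolling the iteration, we find weights $c_{n,i}\in[0,2]$ such that

$$s_n=\sum_{i<n}c_{n,i}\xi_i,\qquad v_n=\frac12\sum_{i<n}c_{n,i}\xi_i^2.$$

By the Cauchy–Schwarz inequality, $s_n^2\le4(n-1)v_n$. Since $s_n^2\ge1-2\|e_n\|$ and $v_n\le\|e_n\|$, we conclude that

$$\|x_n-x^*\|\ge\frac1{4n}$$

for all $\alpha_n,\beta_n\in[0,1]$ and all steps satisfying (A2).
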